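# How Many Scenarios Does a Bayesian Contextual Policy Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Bayesian contextual policy is defined by a whole posterior but deployed through finitely many parameter scenarios. We ask how many weighted scenarios, chosen once, reproduce its newsvendor orders to accuracy $\varepsilon$ at every context and every critical fractile. For predictors that are linear in $d$ parameters, classical scenario reduction gives $O(\varepsilon^{-d})$. We prove three results: (i) $\varepsilon^{-(d+1)/2-o(1)}$ scenarios suffice for every posterior on the unit ball, with no density or margin assumption; (ii) the exponent $(d+1)/2$ is optimal, even on an arbitrarily short interval of fractiles; and (iii) $\varepsilon^{-(3d+1)/4-o(1)}$ scenarios suffice for smooth nonlinear predictors. The first two results say that the worst-case error of $K$-point quantization in the max-sliced $\infty$-Wasserstein distance is $K^{-2/(d+1)+o(1)}$. The proof combines partial coloring with a weighted incidence estimate for points and hyperplanes.

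**Keywords:** Contextual Stochastic Optimization; Scenario Reduction; Directional Quantiles; Sliced Wasserstein Distance; Incidence Geometry

## 1 Introduction

Xie, Abdin, and Fang (2026) introduced the Bayesian contextual policy (BCP). It passes a posterior through a point predictor and optimizes against the resulting distribution of predictions. In their implementation, $K$ sampled parameter vectors stand in for the posterior, and a principled choice of these scenarios is left open.

Two features separate this task from ordinary scenario reduction. First, a scenario is a *model*, so one scenario set must serve infinitely many stochastic programs. Second, the distribution of predictions describes disagreement among models and need not resemble demand. A decision that nearly minimizes the predictive objective can therefore have a very different true cost from the BCP decision. To preserve out-of-sample risk, one has to preserve the decision itself.

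Sampling does not do this uniformly. In a newsvendor problem with critical fractile $\tau$, BCP orders the $\tau$-quantile of the predictions. If the posterior has two atoms and the lower one has mass $\tau$, a sampled policy switches to the upper atom about half of the time, however large $K$ is. Rounding the posterior to an $\varepsilon$-grid is safe, but uses order $\varepsilon^{-d}$ scenarios.

We show that the optimal exponent is about half as large. The paper makes three contributions.

- We determine the optimal exponent, $(d+1)/2$, in every dimension $d\ge2$ (Theorem 1). We know of no earlier upper bound for arbitrary measures that improves on $O(\varepsilon^{-d})$.
- We prove a decomposition of halfspace indicators that holds for arbitrary weights (Proposition 1). A low-dimensional component must be preserved exactly, and the remainder is small relative to the mass next to the boundary of the halfspace.
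- We derive guarantees for orders, out-of-sample risk, and value-at-risk, together with an extension to smooth predictors (Corollaries 1 and 2).

### 1.1 Related Literature

The question touches (i) scenario reduction, (ii) approximation of projections, and (iii) sparsification and incidence geometry.

Distribution-based scenario reduction controls a transport distance (Dupačová et al., 2003) and inherits the quantization rate $K^{-1/d}$ (Graf and Luschgy, 2000). Problem-based methods adapt the distance to an objective function (Henrion and Römisch, 2022; Bertsimas and Mundru, 2023). Here the target is a family of optimizers that depend discontinuously on the scenario weights.

The *extreme* values of all projections can be preserved with $O(\varepsilon^{-(d-1)/2})$ points (Dudley, 1974; Agarwal et al., 2004). Agarwal et al. (2008) preserve the outermost $k$ levels with $O(k\varepsilon^{-(d-1)/2})$ points, which gives no compression at central quantiles. Halfspace discrepancy bounds (Matoušek, 1995) control the error in the fractile, but not in the quantile. Sampling bounds for max-sliced distances of finite order (Bartl and Mendelson, 2022; Boedihardjo, 2024) average the error over fractiles. Niles-Weed and Shkrob (2026) and Zighem (2026) study the different question of comparing sliced and unsliced distances.

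Our proof uses the partial coloring lemma of Lovett and Meka (2015), iterated as in Reis and Rothvoss (2020). Its analytic part adapts the planar incidence argument of Cohen, Pohoata, and Zakharov (2025). From them we take uniformization over tiles of all shapes, branching functions, direction stability, and the plan of propagating a coarse estimate to a fine scale. The propagation uses the high–low method of Roth (1972) and Guth et al. (2019). We add an order-restricted estimate that tolerates arbitrary weights, and the passage from incidences to a low-dimensional subspace. Placing exponential weights along a chain, as our lower bound does, is a device also used by Brakensiek and Guruswami (2025).

Section 2 fixes notation, Section 3 describes the reduction, and Section 4 states the guarantees. Section 5 lists what remains open. All proofs are in the e-companion.

## 2 Preliminaries

### 2.1 Bayesian Contextual Policy

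Let $\Theta$ be the Euclidean unit ball of $\mathbb R^d$, with $d\ge2$ fixed. Let $f_\theta$ be a point predictor and $\rho\in\mathcal P(\Theta)$ a posterior. At context $x$, BCP minimizes $\int c(z;f_\theta(x))\,\rho(\mathrm d\theta)$ over decisions $z$. Its out-of-sample risk $\mathcal R(\rho)$ is the expected cost of this decision under the true law of $(X,Y)$.

**Example 1 (Newsvendor).** Let $c(z;y)=c_u(y-z)^++c_o(z-y)^+$ and $\tau=c_u/(c_u+c_o)$. Selecting the smallest minimizer gives the order
$$\pi_\rho(x,\tau)=\inf\{z:\rho(f_\theta(x)\le z)\ge\tau\}.$$

### 2.2 Directional Quantiles

**Definition 1 (Scenario Complexity).** Let $Q_\rho(\omega,\tau)=\inf\{z:\rho(\omega\cdot\theta\le z)\ge\tau\}$ and
$$\mathsf D(\rho,\rho')=\sup_{\|\omega\|\le1}\ \sup_{0<\tau<1}|Q_\rho(\omega,\tau)-Q_{\rho'}(\omega,\tau)|.$$
The scenario complexity $K_d(\varepsilon)$ is the least $K$ such that every $\rho\in\mathcal P(\Theta)$ has some $\rho'\in\mathcal P(\Theta)$ with at most $K$ atoms and $\mathsf D(\rho,\rho')\le\varepsilon$.

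On the line, the uniform distance between quantile functions is $\mathcal W_\infty$. Thus $\mathsf D$ is the max-sliced $\infty$-Wasserstein distance.

## 3 Posterior Reduction Framework

### 3.1 Halfspaces and Slabs

Rescale so that $\Theta\subset(0,1)^d$, and let $\delta=q^{-J}$ for integers $q$ and $J$. Move the mass of each grid cube of side $\delta$ to one support point in that cube. We may then suppose that $\rho$ has a support $S$ with $|S|\le\delta^{-d}$.

Write atoms as $\theta=(u,v)$ and hyperplanes as $h=(b,a)$, both in $\mathbb R^{d-1}\times\mathbb R$. Define
$$\mathcal H=\{(b,a)\in\delta\mathbb Z^d:\ b\in[0,1)^{d-1},\ |a|\le d+1\},$$
$$\Delta(\theta,h)=v-a-b\cdot u,\qquad w_h=\rho\{\theta:|\Delta(\theta,h)|\le\delta\}.$$
The slab mass $w_h$ is an error budget. Changing the mass of a softened halfspace by at most $w_h/2$ moves quantiles by only $O(\delta)$. The difficulty is that $w_h$ can be zero, or arbitrarily small, while both sides of $h$ are heavy.

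### 3.2 Reduction Procedure

Each round has two stages.

1. **Cover.** Greedily collect a few subsets of $S$ whose masses will be kept exactly.
2. **Thin.** Replace $\rho(\theta)$ by $(1+y_\theta)\rho(\theta)$, where $y\in[-1,1]^S$. The vector $y$ respects those masses and every error budget, and equals $-1$ on at least a quarter of $S$.

The procedure stops when $|S|$ is comparable to the number of exact constraints. That number is what the analysis must bound.

## 4 Theoretical Analysis

### 4.1 Scenario Complexity

**Proposition 1 (Halfspace Decomposition).** *Let $\gamma>(d+1)/2$. There are $J$ and $A$, depending only on $d$ and $\gamma$, such that the following holds for all large $q$ and every $\rho$ as in Section 3.1. There are functions $g_h:S\to\{0,\frac12,1\}$ and a subspace $W\subset\mathbb R^S$ that contains the constants, with $\dim W=O(\delta^{-\gamma}\log(1/\delta))$, such that for every $h\in\mathcal H$:*

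*(i) $g_h=1$ where $\Delta>3A\delta$, $\ g_h=\frac12$ where $|\Delta|\le\delta$, and $g_h=0$ where $\Delta<-3A\delta$;*

*(ii) some $p_h\in W$ satisfies $\sum_{\theta\in S}\rho(\theta)^2\,(g_h(\theta)-p_h(\theta))^2\le J^2w_h^2/q$.*

Part (ii) places the fluctuation caused by random reweighting well below the error budget. This leads to the main result.

**Theorem 1 (Optimal Scenario Exponent).** *For every $d\ge2$ and $\gamma>(d+1)/2$, there are $c_d,C_{d,\gamma}>0$ such that*
$$c_d\,\varepsilon^{-(d+1)/2}\le K_d(\varepsilon)\le C_{d,\gamma}\,\varepsilon^{-\gamma},\qquad 0<\varepsilon<1.$$
*In the upper bound, the scenarios can be chosen from the support of the posterior.*

The lower bound is already present in the simplest newsvendor model, and it does not depend on extreme fractiles.

**Proposition 2 (Newsvendor Lower Bounds).** *Let $f_\theta(x)=\theta\cdot(1,x)$, with $x$ in the unit ball of $\mathbb R^{d-1}$, and let $\varepsilon$ be small.*

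*(i) For every nonempty open interval $\mathcal I\subset(0,1)$, some posterior requires $c_d\varepsilon^{-(d+1)/2}$ scenarios to reproduce $\pi_\rho(x,\tau)$ within $\varepsilon$ for all $x$ and all $\tau\in\mathcal I$.*

*(ii) For every single $\tau\in(0,1)$, some posterior requires $c_d\varepsilon^{-d/2}/\log(1/\varepsilon)$ scenarios to reproduce $\pi_\rho(\cdot,\tau)$ within $\varepsilon$.*

Knowing the cost ratio in advance can therefore lower the exponent by at most $1/2$.

### 4.2 Prescriptive Guarantees

**Corollary 1 (Fixed-Basis Predictors).** *For each posterior, one set of $\varepsilon^{-(d+1)/2-o(1)}$ weighted scenarios $\rho'$ has the following properties for every predictor $f_\theta(x)=\Phi(x)\theta$ with $\|\Phi(x)\|\le L_f$.*

*(i) In the newsvendor problem, all orders change by at most $L_f\varepsilon$. Hence $|\mathcal R(\rho')-\mathcal R(\rho)|\le\max\{c_u,c_o\}L_f\varepsilon$ under every data-generating law with finite risk.*

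*(ii) For vector predictions, the value-at-risk and conditional value-at-risk of $z^\top f_\theta(x)$ change by at most $L_f\|z\|\varepsilon$, for every portfolio $z$, context $x$, and confidence level.*

**Corollary 2 (Smooth Predictors).** *For each posterior, one set of $\varepsilon^{-(3d+1)/4-o(1)}$ weighted scenarios reproduces all newsvendor orders within $\varepsilon$, for every predictor whose gradient in $\theta$ is $1$-Lipschitz and has norm at most $1$.*

**Remark 1.** Lipschitz continuity in $\theta$ alone permits no improvement on the grid. Take $f_\theta(x)=\|\theta-x\|$ and the uniform posterior. Letting $\tau\downarrow0$ shows that the scenarios must form an $\varepsilon$-net of $\Theta$.

## 5 Concluding Remarks

For fixed-basis predictors, a posterior can be compressed to $\varepsilon^{-(d+1)/2-o(1)}$ models without changing any newsvendor prescription by more than $\varepsilon$, and no smaller exponent works for all posteriors. The result is asymptotic in fixed dimension, and its constants are not practical. We have not removed the $o(1)$. We have also not determined the exact exponent for a single fractile or for smooth predictors. The lower bounds use very unequal weights, so particular Gibbs posteriors may compress further.

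---

# E-Companion

## EC.1 Omitted Proofs

Constants in $O(\cdot)$, and the threshold for "large $q$", may depend on $d,\gamma,J$. Constants $C,C_1,C_2$ depend only on $d,\gamma$. We write $X\lesssim Y$ if $X\le q^{C}Y$ for all large $q$. This notation absorbs $O(1)$ factors and powers of $\log q$, and its exponent never depends on $J$. We put $e(y)=e^{2\pi\mathrm iy}$.

### EC.1.1 Supplementary Results

**Lemma EC.1 (Partial Coloring, Lovett and Meka, 2015).** *Let $v_1,\dots,v_m\in\mathbb R^N$, and let $c_j\ge0$ satisfy $\sum_je^{-c_j^2/16}\le N/16$. Then some $y\in[-1,1]^N$ has at least $N/2$ coordinates equal to $\pm1$ and satisfies $|y\cdot v_j|\le c_j\|v_j\|$ for all $j$.*

*Proof.* Take starting point $0$ in Theorem 4 of the arXiv version, let its approximation parameter tend to zero, and use compactness. ∎

**Lemma EC.2 (High–Low Inequality).** *Let $\sigma,\beta$ be finitely supported measures on $[0,1]^{d-1}\times\mathbb R$. Let $\lambda\ge1$, and let $g$ be supported in $\lambda/q\le|\xi|\le\lambda$ with $|g|\le1$. Set $U(h)=\iint g(\xi)e(\xi\Delta(\theta,h))\,\mathrm d\xi\,\mathrm d\sigma(\theta)$. Then*
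$$\int|U|^2\,\mathrm d\beta\le Cq^{d-1}\lambda^{d+1}\max_Q\beta(Q)\sum_Q\sigma(Q)^2,$$
*where $Q$ ranges over the grid cubes of side $1/\lambda$.*

*Proof.* Suppose $G\in L^2(\mathbb R^d)$ has spectrum in a cube of side $4\lambda$. Convolution with a Schwartz reproducing kernel gives the standard bound $\sum_Q\sup_Q|G|^2\le C\lambda^d\|G\|_2^2$. By duality, the integral of $|\hat\sigma|^2$ over any cube of side $4\lambda$ is at most $C\lambda^d\sum_Q\sigma(Q)^2$.

Choose a Schwartz function $\varphi$ with spectrum in $[-1,1]^{d-1}$ and $|\varphi|\ge1$ on $[0,1]^{d-1}$. Then $G(b,a)=\varphi(b)U(b,a)$ has spectrum in $[-2\lambda,2\lambda]^d$, so $\int|U|^2\mathrm d\beta\le C\lambda^d\|G\|_2^2\max_Q\beta(Q)$.

We have $U(b,a)=\int g(\xi)e(-\xi a)\hat\sigma(\xi b,-\xi)\,\mathrm d\xi$. Plancherel's theorem in $a$ and the substitution $y=\xi b$ give
$$\|G\|_2^2\le C(q/\lambda)^{d-1}\int_{|\xi|\le\lambda}\int(1+\|y\|/\lambda)^{-d}|\hat\sigma(y,-\xi)|^2\,\mathrm dy\,\mathrm d\xi\le Cq^{d-1}\lambda\sum_Q\sigma(Q)^2.\qquad∎$$

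We next partition $S\times\mathcal H$ into tiles. As in Walsh models of time-frequency analysis, truncating digit expansions makes the partitions nest exactly.

Let $\lfloor y\rfloor_l=q^{-l}\lfloor q^ly\rfloor$, coordinatewise. Put $u_i=\lfloor u\rfloor_i$ and $u^{(i)}=u_i-u_{i-1}$, and define $b_j,b^{(j)}$ likewise. For $0\le l\le J$, set
$$\langle u,b\rangle_l=\sum_{i,j\ge1,\ i+j\le l+1}\lfloor u^{(i)}\cdot b^{(j)}\rfloor_l,$$
$$\Delta_l=\lfloor v\rfloor_l-\lfloor a\rfloor_l-\langle u,b\rangle_l,\qquad \zeta_l^j=\lfloor v\rfloor_l-\langle u,b_j\rangle_l.$$
These quantities lie in $q^{-l}\mathbb Z$. Since $u^{(i)}\cdot b^{(j)}\le dq^{2-i-j}$, there is $A=A(d,J)\ge1$ such that
$$|\Delta_l-\Delta|\le Aq^{-l},\qquad|\zeta_l^j-(v-b_j\cdot u)|\le Aq^{-l}.\tag{1}$$
A *tile* of *shape* $(i,j)$ and *level* $i+j\le J$ is a fiber of the label
$$T_{ij}(\theta,h)=\big(u_i,\ b_j,\ (\zeta_l^j)_{l\le i+j},\ (\Delta_l)_{l\le i+j}\big).$$

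**Lemma EC.3 (Tile Structure).**

*(a) Every tile is the product of a set of atoms and a set of hyperplanes.*

*(b) If $i'\ge i$ and $j'\ge j$, then $T_{i'j'}$ determines $T_{ij}$.*

*(c) If two tiles of the same level share a hyperplane, their atom sets are nested or disjoint.*

*Proof.* Let $l\le i+j$. In $\langle u,b\rangle_l$, digits of $b$ beyond the $j$th are paired only with the first $i$ digits of $u$. Hence $\Delta_l-\zeta_l^j$ is a function of $(u_i,h)$. Since $\zeta_l^j$ is a function of $(\theta,b_j)$, part (a) follows.

For the same reason, $\zeta_l^{j'}-\zeta_l^j$ is a function of $(u_i,b_{j'})$, which proves (b).

For fixed $h$ and fixed level $k$, the label $T_{i,k-i}$ carries the same information as $(u_i,(\Delta_l)_{l\le k})$. These partitions of $S$ become finer as $i$ increases, which proves (c). ∎

### EC.1.2 The Incidence Estimate

For $1\le k\le J$, call $(\theta,h)$ *$k$-close* if $|\Delta(\theta,h)|\le3Aq^{1-k}$.

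**Lemma EC.4 (Heavy Tile).** *Let $\gamma>(d+1)/2$. There is $J$ such that the following holds for all large $q$ and all $1\le k\le J$. Let $\mu$ be a nonzero measure on the $k$-close pairs, with total mass $|\mu|$. Suppose that*

- *$w_h^2\,\mu(\theta,h)\le\rho(\theta)^2$ for every pair, and*
- *for every $h$, the mass $\mu(S\times\{h\})$ is either $0$ or greater than $1/q$.*

*Then some tile of level $k$ has mass at least $\delta^\gamma|\mu|$.*

*Proof.* We may assume $\gamma=(d+1)/2+3\eta$ with $0<\eta\le1$. Put $\gamma_1=\gamma-\eta$ and $\gamma_2=\gamma-2\eta$. We choose constants $t$, then $L$, then $J$, and finally take $q$ large. Suppose that no such tile exists.

**Step 1: Uniformization.** Consider the at most $(J+1)^3$ partitions given by the labels $(T_{ij},b_{j'})$, where $i+j\le k$ and $j\le j'\le k$.

Discard the pairs of mass below $|\mu|/(2|S||\mathcal H|)$. Classify the other pairs by the dyadic sizes of the $\mu$-masses of their cells, and keep the heaviest class. It has mass at least $|\mu|/\Lambda$, where $\Lambda=(\log q)^{O(1)}$. In each partition, the cells meeting this class have mass in some range $[m,2m)$, so there are at most $|\mu|/m$ of them.

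Now repeatedly delete the surviving part of any cell whose surviving mass is below $m/(2\Lambda(J+1)^3)$. This removes at most $|\mu|/(2\Lambda)$ in total. The remaining set $\Omega$ has $\mu(\Omega)\ge|\mu|/q$. Under $\mathbf P=\mu(\cdot\mid\Omega)$, the nonempty cells of each partition have equal probabilities up to factors $q^{o(1)}$. From now on, we count only cells that meet $\Omega$.

Let $q^{F(i,j)}$ be the number of tiles of shape $(i,j)$. Then $F(0,0)\le1$, and our supposition gives
$$F(i,j)\ge\gamma J-1\qquad(i+j=k).\tag{2}$$
By (1), the vector $(\Delta_l)_{l\le k}$ takes $O(q)$ values on $k$-close pairs. Given $T_{ij}$, there are at most $q^{(d-1)(s+s')}$ choices of $(u_{i+s},b_{j+s'})$. Each choice fixes $v-b_{j+s'}\cdot u$ up to $O(q^{-i-j})$, and so leaves $O(q^{s+s'})$ choices for the $\zeta$-entries of $T_{i+s,j+s'}$. Therefore
$$F(i+s,j+s')\le F(i,j)+d(s+s')+2\qquad(i+j+s+s'\le k).\tag{3}$$
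Extend $F$ by the value $\gamma J-1$ to $k<i+j\le J+1$.

**Step 2: Choice of a shape.** By Step 1, there are numbers $G_j(i)\in[0,(d-1)t]$ such that each tile of shape $(i,j)$ contains $q^{G_j(i)+o(1)}$ values of $b_{j+t}$. By Lemma EC.3(b), $G_j$ is nonincreasing up to $o(1)$.

We claim that for some $L=L(d,\gamma,t)$ and all large $J$, there is a shape $(i,j)$ with the following properties, where $\ell=k-i-j$ and $n=J+1-i-j$:

- (P1) $F(i,j)\le\gamma_1(i+j)+L$, and $F(i+s,j+s')\ge F(i,j)+\gamma_1(s+s')-L$ whenever $s+s'\le n$.
- (P2) $F(i+s,j+s)\ge F(i,j)+2\gamma_2s$ whenever $2s\le\ell$.
- (P3) $G_j(i)-G_j(i+t)\le1$.

Let $(i_0,j_0)$ minimize $F(i,j)-\gamma_1(i+j)$ over $i+j\le J+1$. Then $F(i_0,j_0)\le\gamma_1(i_0+j_0)+1\le\gamma J-1-\eta J/2$ for large $J$. By (2) and (3), $k-i_0-j_0\ge(\eta J/2-2)/d$.

Set $C_1=2d+2$ and $M=\lceil2C_1dt^2/\eta\rceil$. For $1\le m\le M$, define
$$\Psi_m(s)=F(i_0+m+s,j_0+s)-F(i_0,j_0)-2\gamma_2s$$
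for those $s\ge0$ that give a level at most $k$. We have $\Psi_m(0)\le C_1M$ and $\Psi_m(s)\ge2\eta s$, and each increment of $\Psi_m$ is at most $C_1$.

For each integer $p\in[M,2M)$, take the last $s$ with $\Psi_m(s)\le C_1p$. It satisfies $s\le C_1M/\eta$, so it is not the end of the range when $J$ is large. Thus $\Psi_m(s)>C_1(p-1)$, and different $p$ give different $s$. All later values of $\Psi_m$ are larger, so the corresponding shape satisfies (P2).

This produces $M^2$ shapes with at most $2C_1M/\eta$ values of $j$. Some $j$ occurs in at least $dt^2$ of them. Among these, choose $dt$ shapes whose first coordinates are at least $t$ apart. If (P3) failed at all of them, $G_j$ would fall by more than $dt-o(1)$, which exceeds its range. So one of them satisfies (P3). Its distance from $(i_0,j_0)$ is bounded in terms of $d,\gamma,t$, so minimality and (3) give (P1).

Put $\Gamma=\gamma J-1-F(i,j)$. By (P1), (2), and (3),
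$$\Gamma\ge\gamma_1n+\eta J-L-C,\qquad \ell\ge(\Gamma-2)/d.\tag{4}$$
In particular, $\ell>2L/\eta+t+1$ for large $J$.

**Step 3: Rescaling.** Fix a tile $R$ of shape $(i,j)$. Let $\mathbf P_R=\mathbf P(\cdot\mid R)$, with marginals $\alpha$ on atoms and $\beta$ on hyperplanes. Let $\zeta$ be the value of $\zeta^j_{i+j}$ on $R$, and set
$$\tilde u=q^i(u-u_i),\qquad\tilde v=q^{i+j}(v-b_j\cdot u-\zeta),$$
$$\tilde b=q^j(b-b_j),\qquad\tilde a=q^{i+j}(a+(b-b_j)\cdot u_i-\zeta).$$
Then $\tilde u,\tilde b\in[0,1)^{d-1}$, $|\tilde v|\le A$, and $\tilde\Delta:=q^{i+j}\Delta=\tilde v-\tilde a-\tilde b\cdot\tilde u$.

Let $s\le\ell$. By (1), on $\Omega\cap R$ the label $T_{i+s,j}$ determines $(\tilde u,\tilde v)$ up to $O(q^{-s})$. Conversely, a cube of side $q^{-s}$ in these coordinates is compatible with $O(q)$ labels. The same two statements hold for $T_{i,j+s}$ and $(\tilde b,\tilde a)$, because
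$$\zeta_l^{j+s}-\Delta_l=a+(b-b_{j+s})\cdot u_i+O(q^{-l})\qquad(l\le i+j+s).$$
Hence every rescaled cube $Q$ of side $q^{-s}$ satisfies
$$\alpha(Q)\lesssim\alpha_s:=q^{F(i,j)-F(i+s,j)},\qquad\beta(Q)\lesssim\beta_s:=q^{F(i,j)-F(i,j+s)}.$$
By (2), these bounds remain true for $\ell<s\le n$. In particular, $\max_\theta\alpha(\theta)\lesssim q^{-\Gamma}$.

Order the support of $\alpha$ by decreasing $Z(\theta)=\rho(\theta)/\alpha(\theta)$. Put
$$E_s=(q^{(d+1)s}\alpha_s\beta_s)^{1/2},\qquad B_0=[-1,1],\qquad B_s=\{q^{s-1}<|\xi|\le q^s\}.$$
For every Schwartz function $\psi$ with spectrum in $[-q^n,q^n]$, we claim that
$$\Big\|\max_I\Big|\sum_{\theta\in I}\alpha(\theta)\psi(\tilde\Delta(\theta,\cdot))\Big|\Big\|_{L^2(\beta)}\lesssim\max_{0\le s\le n}E_s\sup_{B_s}|\hat\psi|,\tag{5}$$
where $I$ ranges over the initial segments of the order.

Split $\hat\psi$ into the bands $B_s$. The band $B_0$ is bounded trivially, since $E_0=1$. For the other bands, use the Rademacher–Menshov device. Each initial segment is a disjoint union of dyadic blocks, at most one from each of $O(\log q)$ generations. Apply Lemma EC.2 to each block. Within a generation, $\sum_{\text{blocks}}\sum_Q\alpha(Q\cap\text{block})^2\le\max_Q\alpha(Q)$. This proves (5).

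Fix a Schwartz function $\chi\ge0$ with $\int\chi=1$, $\chi(0)>0$, and spectrum in $[-1,1]$. Let $\chi_s(y)=q^s\chi(q^sy)$. Taking $\psi=\chi_{s-1}$ in (5) gives
$$\big\|\alpha\{\theta:|\tilde\Delta(\theta,\cdot)|\le O(q^{-s})\}\big\|_{L^2(\beta)}\lesssim q^{-s}\max_{s'\le s}E_{s'}\qquad(1\le s\le n).\tag{6}$$

**Step 4: Decay of the error terms.** We show that
$$E_s\lesssim q^{-\eta s}\qquad(0\le s\le n).\tag{7}$$
Property (P1) gives $E_s\le q^{L-2\eta s}$, which settles $s\ge L/\eta$.

Let $1\le s<L/\eta$, so that $2s<\ell$. A pair of labels $(T_{i+s,j},T_{i,j+s})$ fixes $u_{i+s}$ and $b_{j+s}$, and fixes $v-b_{j+s}\cdot u$ up to $O(q^{-i-j-s})$. It is therefore compatible with $\lesssim q^s$ labels $T_{i+s,j+s}$. By (P2) and Step 1, $\gtrsim q^{2\gamma_2s-s}$ pairs of labels occur in $\Omega\cap R$.

Draw $(\theta,h)$ and $(\theta',h')$ independently from $\mathbf P_R$. Suppose that $(T_{i+s,j}(\theta,h),T_{i,j+s}(\theta',h'))$ is one of those pairs of labels. Then $(\theta,h')$ is within rescaled distance $O(q^{-s})$ of a $k$-close pair, so $|\tilde\Delta(\theta,h')|=O(q^{-s})$. This event has probability
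$$\gtrsim q^{2\gamma_2s-s}\alpha_s\beta_s=q^{2\eta s-s}E_s^2.$$
Comparing with (6) gives $E_s^2\lesssim q^{-2\eta s}E_*$, where $E_*=\max_{s<L/\eta}E_s\ge1$. Maximizing over $s$ yields $E_*^2\lesssim E_*$. Thus $E_*\lesssim1$, and (7) follows.

**Step 5: A coarse estimate.** Let $I(\theta)=\{\theta':Z(\theta')\ge Z(\theta)\}$. We show that with $\mathbf P_R$-probability at least $5/8$,
$$\alpha\{\theta'\in I(\theta):|\tilde\Delta(\theta',h)|\le O(q^{-t})\}\gtrsim q^{-t}.\tag{8}$$
Write $U=T_{i+t,j}$ and $V=b_{j+t}$. By (P3) and Step 1, their joint law under $\mathbf P_R$ is pointwise $\lesssim$ the product of its marginals. For each value $U_0$, choose $z(U_0)$ such that
$$\mathbf P_R(Z\le z(U_0)\mid U_0)\ge\tfrac34,\qquad\mathbf P_R(Z\ge z(U_0)\mid U_0)\ge\tfrac14.$$

Choose a representative $(\tilde u,\tilde v)$ for each $U_0$ and a representative $\tilde b$ for each $V_0$. For fixed $V_0$, the value of $\lfloor\tilde v-\tilde b\cdot\tilde u\rfloor_t$ sorts the values $U_0$ into $O(q^t)$ strips. Call $(U_0,V_0)$ *bad* if the values $U'$ in the same strip with $z(U')\ge z(U_0)$ have total probability at most $q^{-t-C_2}$.

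In each strip, the bad values have total probability at most $q^{-t-C_2}$, as one sees from the bad value with the least $z$. The bad pairs therefore have product measure $O(q^{-C_2})$. For large $C_2$, their $\mathbf P_R$-probability is at most $1/8$.

So with probability at least $5/8$, the pair $(U,V)$ is not bad and $Z(\theta)\le z(U)$. In that case, consider any $U'$ in the same strip with $z(U')\ge z(U)$. At least a quarter of its mass lies over $I(\theta)$. All its atoms satisfy $|\tilde\Delta(\theta',h)|=O(q^{-t})$, because $(\theta,h)$ is $k$-close. This proves (8).

**Step 6: Passage to the finest scale.** Put
$$H_s(\theta,h)=\sum_{\theta'\in I(\theta)}\alpha(\theta')\chi_s(\tilde\Delta(\theta',h)).$$
By (8), $H_{t-1}\gtrsim1$ with probability at least $5/8$. The function $\psi=\chi_n-\chi_{t-1}$ has mean zero, and $\sup_{B_s}|\hat\psi|\lesssim\min\{1,q^{s-t}\}$. By (5), (7), and Chebyshev's inequality, $|H_n-H_{t-1}|\lesssim q^{-\eta t}$ outside an event of probability $1/16$.

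None of the implicit exponents depends on $t$. We now fix $t$ so large that $H_n\gtrsim1$ whenever both estimates hold.

Atoms with $|\Delta|>\delta$ have $|\tilde\Delta|>q^{1-n}$. By the rapid decay of $\chi$, they contribute at most $q^{-J}$ to $H_n$, which is negligible. Hence $\alpha\{\theta'\in I(\theta):|\Delta(\theta',h)|\le\delta\}\gtrsim q^{-n}$. Define
$$w_{h,R}=\rho\{\theta':(\theta',h)\in R,\ |\Delta(\theta',h)|\le\delta\}.$$
Since $R$ is a product set and $\rho\ge Z(\theta)\alpha$ on $I(\theta)$, we obtain
$$\rho(\theta)\lesssim q^n\,\alpha(\theta)\,w_{h,R}.\tag{9}$$
Next, apply (6) with $s=\ell-1$, together with (7). Outside another event of probability $1/16$,
$$\alpha\{\theta':(\theta',h)\text{ is }k\text{-close}\}\lesssim q^{-\ell}.\tag{10}$$
Call a pair in $\Omega\cap R$ *good* if (9) and (10) hold. Good pairs carry at least half of $\mathbf P_R$.

**Step 7: Contradiction.** Fix a hyperplane $h$ that occurs in a good pair. By (9), $w_h>0$. The first hypothesis on $\mu$, together with (9), (10), and $\max\alpha\lesssim q^{-\Gamma}$, gives
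$$\sum_{\theta:\ (\theta,h)\text{ good in }R}\mu(\theta,h)\lesssim\Big(\frac{w_{h,R}}{w_h}\Big)^2q^{2n-\Gamma-\ell}.$$
Since $(1+1/d)\gamma_1\ge(d+1)^2/(2d)\ge2$, (4) implies $2n-\Gamma-\ell\le L-\eta J+C$.

Tiles of one shape are disjoint, so $\sum_Rw_{h,R}\le w_h$. By the second hypothesis, at most $q|\mu|$ hyperplanes carry mass. Summing over $R$ and then over $h$ yields
$$|\mu|/(2q)\le\mu(\text{good pairs})\lesssim q^{L-\eta J}|\mu|.$$
This is false once $J$ is large. ∎

### EC.1.3 Omitted Proofs in Section 4.1

*Proof of Proposition 1.* Take $J$ from Lemma EC.4 and fix $1\le k\le J$. Give each $k$-close pair the cost $\min\{1,\rho(\theta)^2/w_h^2\}$, read as $1$ when $w_h=0$.

We select tiles of level $k$ one at a time. Call $h$ *active* if its uncovered pairs have total cost greater than $1/q$. Let $\mu$ be the cost restricted to uncovered pairs with active $h$. While $\mu\ne0$, Lemma EC.4 supplies a tile whose selection multiplies $|\mu|$ by at most $1-\delta^\gamma$.

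Initially $|\mu|\le|S||\mathcal H|$, and a nonzero $\mu$ has $|\mu|>1/q$. So the process stops after $O(\delta^{-\gamma}\log(1/\delta))$ steps. At that point no uncovered pair has cost $1$, and for every $h$,
$$\sum_{\theta:\ (\theta,h)\ k\text{-close and uncovered}}\rho(\theta)^2\le w_h^2/q.\tag{11}$$
Let $W$ be spanned by the constants and the indicators of the atom sets of the selected tiles, over all $k$.

Let $\phi$ equal $0$ below $-2A\delta$, equal $\frac12$ on $[-2A\delta,2A\delta]$, and equal $1$ above $2A\delta$. By (1), $g_h=\phi(\Delta_J(\cdot,h))$ satisfies (i). Write
$$g_h=\phi(\Delta_0)+\sum_{k=1}^JM_k,\qquad M_k=\phi(\Delta_k)-\phi(\Delta_{k-1}).$$
The first term is constant in $\theta$. Each $M_k$ is constant on tiles of level $k$, and by (1) it vanishes off the $k$-close pairs.

For fixed $h$, Lemma EC.3(c) shows that the atoms covered at level $k$ form a *disjoint* union of atom sets of selected tiles containing $h$. The covered part of $M_k(\cdot,h)$ therefore lies in $W$. The uncovered part is controlled by (11), since $|M_k|\le1$. The triangle inequality over $k$ gives (ii). ∎

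*Proof of Theorem 1.* The initial rounding in Section 3.1 costs $O(\delta)$ in $\mathsf D$. Apply Proposition 1 in each of the $2^dd!$ coordinate systems given by the symmetries of the cube, and let $W$ be the sum of the resulting subspaces. Suppose that $|S|\ge16(\dim W+1)$.

Use Lemma EC.1 with the following vectors and thresholds, where products are pointwise:

- the vectors $\rho p$, for $p$ in a basis of $W$, with threshold $0$;
- all vectors $\rho(g_h-p_h)$, with threshold $q^{1/4}$.

The hypothesis holds for large $q$, because the second family has size polynomial in $q$. After changing the sign of $y$ if necessary, a quarter of its coordinates equal $-1$. Then $\rho'=(1+y)\rho$ is a probability measure on at most $3|S|/4$ atoms, and
$$\Big|\int g_h\,\mathrm d(\rho'-\rho)\Big|\le Jq^{-1/4}w_h\le w_h/2.$$
By Proposition 1(i),
$$\rho'(\Delta>3A\delta)\le\int g_h\,\mathrm d\rho+\tfrac12w_h\le\rho(\Delta\ge-3A\delta),$$
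$$\rho(\Delta>3A\delta)\le\int g_h\,\mathrm d\rho-\tfrac12w_h\le\rho'(\Delta\ge-3A\delta).$$
The resulting comparisons of $\rho$ and $\rho'$ are trivial when $|a|>d+1$, so they hold for all $a\in\delta\mathbb Z$. Thus, for each grid slope $b$, all quantiles of $v-b\cdot u$ change by at most $(6A+1)\delta$. Rounding an arbitrary $b\in[0,1]^{d-1}$ adds at most $2d\delta$. Every unit vector equals $c(-b,1)$, with $0<c\le1$, in one of the coordinate systems. Hence $\mathsf D(\rho,\rho')=O(\delta)$.

After $O(\log(1/\delta))$ rounds, $O(\delta^{-\gamma}\log(1/\delta))$ atoms remain, and the total error is $O(\delta\log(1/\delta))$. Choose $q$ so that $\delta$ is a small constant multiple of $\varepsilon/\log(1/\varepsilon)$, up to a bounded factor. Since $\gamma>(d+1)/2$ was arbitrary, the upper bound follows.

The lower bound follows from Proposition 2(i), because $\|(1,x)\|\le\sqrt2$. ∎

*Proof of Proposition 2.* (i) Take radii in $[1/8,1/4]$ spaced $4\varepsilon$ apart. Take a maximal $8\sqrt\varepsilon$-separated set of directions of the form $(1,x)/\|(1,x)\|$. Multiplying radii by directions gives $N\ge c_d\varepsilon^{-(d+1)/2}$ points $\theta_1,\dots,\theta_N$, which we list by nondecreasing radius.

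Let $x_j$ be the context giving the direction of $\theta_j$, and put $y_j=f_{\theta_j}(x_j)$. The spacings ensure that
$$f_{\theta_i}(x_j)\le y_j-4\varepsilon\qquad(i<j).$$
All predictions of these models have absolute value at most $\sqrt2/4$.

Choose $[\tau_0-\kappa,\tau_0+\kappa]\subset\mathcal I$. Give $\theta_j$ the mass $m_j=\kappa(4N)^{-j}$. Give the constant predictor $+1$ the mass $1-\tau_0$, and give the constant predictor $-1$ the rest.

Suppose that $\rho'$ is $\varepsilon$-accurate on $\mathcal I$, and consider the fractiles for which $\pi_{\rho'}(x_j,\tau)\in(y_j-2\varepsilon,\frac12]$. Since $\pi_\rho(x_j,\tau_0\pm\kappa)=\pm1$, monotonicity places all of them in $\mathcal I$. They include every $\tau$ with $\pi_\rho(x_j,\tau)=y_j$, and each of them has $\pi_\rho(x_j,\tau)\in(y_j-3\varepsilon,\frac12+\varepsilon]$. Taking Lebesgue measure gives
$$m_j\le\rho'\{\theta:y_j-2\varepsilon<f_\theta(x_j)\le\tfrac12\}\le\sum_{i\ge j}m_i\le2m_j.$$
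If $\rho'$ had fewer than $N$ atoms, then for each $j$ it would have an atom with weight in $[m_j/N,2m_j]$. These $N$ intervals are disjoint, which is a contradiction.

(ii) Now use shells in context space, with radii in $[1/2,1]$ spaced $8\varepsilon$ apart and $6\sqrt\varepsilon$-separated directions. This gives $N\asymp\varepsilon^{-d/2}$ contexts $x_1,\dots,x_N$, listed by nonincreasing radius. The affine predictor
$$\ell_j(x)=\frac{x_j\cdot(x-x_j)}{2\|x_j\|}+2\varepsilon$$
has its parameter in $\Theta$. It equals $2\varepsilon$ at $x_j$ and is at most $-2\varepsilon$ at $x_i$ for $i>j$.

Given $\sigma\in\{\pm1\}^N$, put mass $m_j=\min\{\tau,1-\tau\}4^{-j}$ on $\sigma_j\ell_j$. Put mass $\tau-\sum_{\sigma_j=1}m_j$ on the constant $-1$, and the rest on the constant $+1$. If $\sigma_i=1$, the predictions below $2\varepsilon$ at $x_i$ have mass at most $\tau-m_i+\sum_{j>i}m_j<\tau$. The case $\sigma_i=-1$ is symmetric. Hence $\sigma_i\pi_\rho(x_i,\tau)\ge2\varepsilon$ for every $i$.

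If $K$ scenarios always sufficed, their policies would realize all $2^N$ sign patterns on these contexts. By Sauer's lemma, the matrix $\big(\mathbf 1\{f_{\theta_r}(x_i)\le0\}\big)_{i\le N,\,r\le K}$ takes at most $(N+1)^{dK}$ values. For each matrix, comparing the weighted row sums with $\tau$ gives at most $(N+1)^{K+1}$ patterns. Thus $2^N\le(N+1)^{(d+2)K}$, which proves (ii). ∎

### EC.1.4 Omitted Proofs in Section 4.2

*Proof of Corollary 1.* Take $\rho'$ from Theorem 1. The prediction $z^\top\Phi(x)\theta$ is a linear functional of $\theta$ with norm at most $L_f\|z\|$, so each of its quantiles moves by at most $L_f\|z\|\varepsilon$. Orders and value-at-risk are quantiles, and conditional value-at-risk is an average of quantiles. Finally, the newsvendor cost is $\max\{c_u,c_o\}$-Lipschitz in the order. ∎

*Proof of Corollary 2.* Partition $\Theta$ into $O(\varepsilon^{-d/2})$ cells, each contained in a ball of radius $\sqrt\varepsilon/2$ centered in $\Theta$. Rescale each ball and apply Theorem 1, with accuracy $\sqrt\varepsilon$, to the conditional posterior on its cell. This uses $O(\varepsilon^{-\gamma/2})$ atoms per cell, with error at most $\varepsilon/2$ in $\mathsf D$.

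On each cell, $\theta\mapsto f_\theta(x)$ is within $\varepsilon/8$ of an affine function whose slope has norm at most $1$. The two conditional laws of the prediction are therefore within $3\varepsilon/4$ in $\mathcal W_\infty$. Recombine the cells with their original masses. Mixing the couplings preserves the bound on $\mathcal W_\infty$. The total number of atoms is $O(\varepsilon^{-(d+\gamma)/2})$, and $\gamma>(d+1)/2$ is arbitrary. ∎
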